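# Classifying the facets of the independence system polytope up to four reversible procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give four elementary procedures on weighted hypergraphs. Each of them, applied in either direction, turns a facet-defining inequality of the independence system polytope into another one, and none requires solving an optimization problem. We prove that two facet-defining inequalities with full support are connected by these procedures if and only if the finite abelian groups determined by their tight sets are isomorphic. Hence every such inequality can be generated from exactly one member of an explicit list of joins of odd holes. The intermediate hypergraphs have polynomially many nodes in terms of the two ends, and they are graphs if both ends are graphs. If the join is admitted as a fifth procedure, every facet with full support is generated from $x_1\le 1$. No polynomial bound on the number of steps is claimed.

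**Key words.** polyhedral combinatorics, independence system polytope, stable set polytope, facet-generating procedures, nonrank facets

**AMS subject classifications.** 90C10, 90C27, 90C57

## 1. Introduction

An *independence system* is a family of subsets of a finite set that is closed under taking subsets. It is determined by the hypergraph $H$ of its minimal dependent sets, or *circuits*. The convex hull $P(H)$ of the incidence vectors of the independent sets is the *independence system polytope*. Examples are the stable set and knapsack polytopes and the polytopes of acyclic, bipartite, and triangle-free induced subgraphs.

Many facets of these polytopes have been found by transforming known ones. Padberg [13] and Nemhauser and Trotter [12] use lifting, Chvátal [4] uses substitution and joins, and Wolsey [16] subdivides edges and splits nodes. Further procedures for stable sets appear in [1, 3, 5]. Fouilhoux, Labbé, Mahjoub, and Yaman [6] develop procedures for arbitrary hypergraphs and for inequalities that need not be rank inequalities. These results give sufficient conditions for obtaining a facet. In the opposite direction, Lipták and Lovász [11] show that the stable set facets of a fixed defect arise from a finite basis, which depends on the defect.

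In this paper, we ask whether one fixed list of procedures can account for all facets. We consider four reversible procedures and determine exactly which facets they connect. The only obstruction is a finite abelian group: the lattice of integer vectors parallel to the facet, modulo the differences of its vertices. Every finite abelian group occurs, and joins of odd holes serve as normal forms. Moreover, every nonrank facet can be generated from a rank facet of a graph with right-hand side 3. The results hold for all independence systems, and also within the class of stable set polytopes. For other special classes, the intermediate hypergraphs may leave the class. As is customary, we consider each inequality on its support.

The individual procedures have familiar origins. Two are special cases of Corollary 3.5 and Theorem 4.6 of [6], the latter going back to [16]. The other two adapt reductions for the stability number, namely a shift of weight between two nodes and the edge insertion rule of Butz, Hammer, and Haussmann [2]; see also [8, 10]. Our side condition for inserting an edge is the exchange argument behind Chvátal's theorem on critical edges [4]. The group is a standard invariant of lattice polytopes, and the proof borrows the idea of Tietze transformations of group presentations. Analogous generation theorems are Hajós's construction of the graphs that are not $k$-colorable [7] and Peleg's construction of minimal balanced collections [14]. To our knowledge, the classification proved here is new.

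Section 2 fixes the notation. Section 3 presents the procedures and states the classification theorem. In section 4 we derive further procedures from the basic ones. Section 5 contains the proof of the theorem and its applications, and section 6 lists some open questions.

## 2. Definitions and notation

All edges of a hypergraph $H=(V,E)$ have at least two nodes. A set is *independent* if it contains no edge. Hypergraphs with the same independent sets are identified, so $E$ may be taken to be the set of circuits. We write $H+e$ for the result of adding the edge $e$. Two nodes are *adjacent* if they form a circuit. For $r\ge2$, $H$ is *$r$-bounded* if all circuits have at most $r$ nodes. The *join* $H_1\vee H_2$ is the disjoint union with every node of $H_1$ made adjacent to every node of $H_2$.

We identify sets with their incidence vectors and nodes with unit vectors. Thus $S-v+u$ is the set $S$ with $v$ replaced by $u$.

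A *system* is a triple $F=(H,a,\alpha)$ with $V\neq\emptyset$, positive integer weights $a_v$, and a positive integer $\alpha$, considered up to renaming nodes. It represents the inequality $\sum_v a_vx_v\le\alpha$. We write $a(x)=\sum_v a_vx_v$ and $F+e=(H+e,a,\alpha)$. The system is *valid* if $a(I)\le\alpha$ for every independent set $I$. A *root* is an independent set of weight $\alpha$. A *facet* is a valid system that has $|V|$ affinely independent roots and whose weights have greatest common divisor 1.

A facet-defining inequality of $P(H)$ other than a nonnegativity constraint becomes a facet in this sense after scaling and restriction to its support. So $P(H)$ is described by the nonnegativity constraints and the facets of its induced subhypergraphs.

Let $L(F)\subseteq\mathbb Z^V$ be the lattice generated by the differences of roots. Put
$$A(F)=\mathbb Z^V/L(F),\qquad \Gamma(F)=\{x\in\mathbb Z^V:a(x)=0\}/L(F).$$
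We call $\Gamma(F)$ the *group* of $F$. It is the kernel of the weight map $a:A(F)\to\mathbb Z$. The class of $x$ in $A(F)$ is written $[x]$, and the common class of the roots is $\sigma(F)$. A valid system with a root is a facet if and only if $\Gamma(F)$ is finite and the weight map is onto. In that case $A(F)\cong\Gamma(F)\oplus\mathbb Z$, with the weight as second coordinate.

A system $F'$ *extends* $F$ if it contains the nodes of $F$ with the same weights, and this inclusion induces an isomorphism $A(F)\to A(F')$. We then identify these two groups.

**Lemma 2.1.** *Let $F$ be a facet with $n$ nodes.*

(i) *The weight induces a surjection $A(F)/\langle\sigma(F)\rangle\to\mathbb Z/\alpha$ whose kernel is isomorphic to $\Gamma(F)$. Moreover, $\alpha|\Gamma(F)|\le n^{n/2}$.*

(ii) *Every element of $A(F)$ of weight at least $n^n$ is a nonnegative integer combination of classes of nodes.*

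*Proof.* For any $h\in A$ of positive weight, the map $A/\langle h\rangle\to\mathbb Z/a(h)$ is onto and has kernel isomorphic to $\Gamma$. The group $A/\langle\sigma\rangle$ is $\mathbb Z^V$ modulo the roots. Since $n$ of the roots are linearly independent, its order is at most $n^{n/2}$ by Hadamard's inequality. This proves (i).

Fix a node $p$. The group $A/\langle[p]\rangle$ has order $a_p|\Gamma|\le\alpha|\Gamma|$, so each of its elements is a sum of fewer than $\alpha|\Gamma|$ classes of nodes. Thus any $g\in A$ equals $[x]+c[p]$ with $x\ge0$, $a(x)<\alpha^2|\Gamma|\le n^n$, and $c\in\mathbb Z$. If $a(g)\ge n^n$, then $c>0$. □

## 3. Four reversible procedures

### 3.1. The procedures

Two nodes $u,v$ form a *critical pair* if $R+u$ and $R+v$ are roots for some set $R$ containing neither. We say that *$u$ can replace $v$ at $e$* if $v\in e$, $u$ is adjacent to $v$, and $I-v+u$ is independent for every independent set $I\supseteq e$.

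**P1 (universal node).** Add a node of weight $\alpha$ adjacent to all other nodes.

**P2 (transfer).** Let $u\ne v$ be such that $I\cup\{v\}$ is independent for every independent set $I$ containing $u$. Add the edge $\{u,v\}$ and replace $a_u$ by $a_u+a_v$.

**P3 (exchange).** Let $|e|\ge2$, and suppose that $u$ can replace $v$ at $e$. If $a_u>a_v$, or if $u,v$ form a critical pair of $F+e$, add the edge $e$.

**P4 (subdivision).** Let $|V|\ge3$. Let $u,v$ be adjacent nodes of equal weight $\gamma$ whose transposition is an automorphism of $H$. Replace the circuit $\{u,v\}$ by $\{u,s\},\{s,t\},\{t,v\}$, where $s,t$ are new nodes of weight $\gamma$. Replace $\alpha$ by $\alpha+\gamma$.

The conditions can be read off the circuits. The condition in P2 says that $(C-v)\cup\{u\}$ is dependent for each circuit $C\ni v$. The replacement condition says that $(C-u)\cup e$ is dependent for each circuit $C$ containing $u$ but not $v$. A critical pair is certified by exhibiting $R$.

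A *move* is one of P1–P4 or its inverse. A *derivation* is a sequence of moves. We write $F\sim F'$, and call the systems *equivalent*, if a derivation leads from one to the other.

**Proposition 3.1.** *Let $F'$ arise from $F$ by one of P1–P4. Then $F$ is valid if and only if $F'$ is valid, and $F$ is a facet if and only if $F'$ is a facet. For facets, $\Gamma(F)\cong\Gamma(F')$. In the case of P4, the facet $F'$ extends $F$ and $\sigma(F')=\sigma(F)+[u]$.*

*Proof.* In each case we compare validity first, and then assume validity and compare the groups $A$ with their weight maps.

*P1.* The only new independent set is the new node $z$, which is a root. If $F$ has no root, neither system is a facet. Otherwise we add one generator $z$ and one relation $[z]=\sigma(F)$, so $A$ is unchanged.

*P2.* Consider the unimodular map that sends $u$ to $u+v$ and fixes the other nodes. It carries weights in $F'$ to weights in $F$. It maps the independent sets of $F'$ bijectively onto those independent sets of $F$ that contain $v$ whenever they contain $u$. These include all maximal independent sets. Hence validity is preserved, and the roots correspond.

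*P3.* Every independent set $I\supseteq e$ of $F$ gives an independent set $I-v+u$ of $F+e$ of at least the same weight. So validity is preserved. If $a_u>a_v$, no root contains $e$. Otherwise a root $I\supseteq e$ equals $(I-v+u)+(R+v)-(R+u)$, a combination of three roots of $F+e$. In both cases $L(F)=L(F+e)$.

*P4.* For $J\subseteq V\setminus\{u,v\}$, consider the sets
$$J+u+t,\quad J+s+v,\quad J+u+v\qquad(J+u\text{ independent in }F),$$
$$J+s,\quad J+t\qquad(J\text{ independent in }F).$$
They are independent in $F'$ and include all its maximal independent sets. Each weighs $\gamma$ more than the set it comes from. Thus validity is preserved, and the roots of $F'$ are the listed sets that come from roots of $F$.

If no root occurs in the first line, then $x_u=0$ on all roots of both systems. If none occurs in the second, then $x_u+x_v=1$ on the roots of $F$ and $x_u+x_s=1$ on those of $F'$. As $|V|\ge3$, neither system is a facet in these cases. Otherwise $[u]=[v]$ in $A(F)$ and $[u]=[s]=[t]=[v]$ in $A(F')$. Modulo these relations, the roots of $F'$ are those of $F$ translated by $u$. □

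### 3.2. The classification theorem

**Theorem 3.2.** *Two facets $F_1,F_2$ are equivalent if and only if $\Gamma(F_1)\cong\Gamma(F_2)$. If they are equivalent, are $r$-bounded, and have at most $n$ nodes, then they are joined by a derivation consisting of $r$-bounded facets with at most $cn^c$ nodes, where $c$ is an absolute constant.*

Necessity follows from Proposition 3.1. The rest is proved in section 5.2.

*Example 3.3.* Starting from $x_1\le1$, two applications of P1 give a triangle, and P4 gives the hole $C_5$ with $x(V)\le2$. One more application of P1 gives the wheel inequality with hub coefficient 2.

Now consider the facet $x(V)\le2$ of $C_5\vee C_5$. Every root meets the first hole in an even number of nodes. So $[u]\ne[v]$ when $u$ and $v$ lie in different holes, although $a_u=a_v$. The group is nontrivial, and this facet is not equivalent to $x_1\le1$.

## 4. Derived procedures

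Every derivation in sections 4 and 5.1 has two further properties. It is $r$-bounded if its two ends are, and its number of nodes is bounded by a fixed polynomial in the number of nodes of its ends. We comment on these properties only where they are not evident from the construction.

### 4.1. Probes, twins, and chains of critical pairs

Let $T$ be independent with $a(T)<\alpha$. A *probe on $T$* is a new node of weight $\alpha-a(T)$ that is adjacent to every node outside $T$ and lies in no other circuit. A *twin* of a node $p$ is a new node $p'$ of weight $a_p$, with the circuits $\{p,p'\}$ and $C-p+p'$ for all circuits $C\ni p$.

**Lemma 4.1.** *Adding a probe, or a twin of a node that lies in a root, gives an equivalent system. If $F$ is a facet, the new system extends $F$ and has the same root class $\sigma$. A probe on $T$ has class $\sigma-[T]$, and a twin of $p$ has class $[p]$.*

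*Proof.* Let $z$ be a probe on $T$. Apply P2 with $u=z$ and each $v\in T$ in turn. This makes $z$ a universal node of weight $\alpha$, which the inverse of P1 removes.

Let $p'$ be a twin of $p$, and let $S\ni p$ be a root of $F$. Add the missing edges $\{p',q\}$, $q\in V\setminus S$, one at a time. Each addition is an instance of P3, because $p$ can replace $p'$ and the set $S-p$ shows that the pair is critical. Afterwards $p'$ is a probe on $S-p$.

The statements on classes follow from the lists of new roots. □

**Lemma 4.2.** *Suppose that $u$ can replace $v$ at $e$ in $F$, where $|e|\ge2$. Let $v=w_0,w_1,\dots,w_k=u$ be pairwise adjacent nodes of $F$ of weight less than $\alpha$, such that consecutive nodes form critical pairs of $F+e$. Then $F\sim F+e$.*

*Proof.* In both $F$ and $F+e$, add a probe $y$ on $\{w_0\}$ and delete the edges $\{y,w_i\}$ for $i=1,\dots,k$. After the $i$th deletion, the only independent set containing $\{y,w_i\}$ is this pair, and $w_{i-1}$ can replace $w_i$ at it. So each deletion is an inverse of P3.

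Now $\{y,u\}$ and $\{y,v\}$ are roots, and no independent set contains $e+y$. Hence P3 connects the two resulting systems. □

### 4.2. Labeled hypergraphs

Fix $\alpha$ and a nonempty finite set $W$ of *labels* with integer weights $0<a_g<\alpha$. A *labeled hypergraph* is a possibly empty hypergraph $M$ with a map $\ell:V(M)\to W$. Nodes inherit the weights of their labels, and we require all independent sets to have weight at most $\alpha$.

The *type* of a node set $S$ is $\sum_{v\in S}\ell(v)\in\mathbb Z_+^W$. Let $\mathcal R(M)$ be the set of types of roots. Let $\operatorname{aff}\mathcal R(M)$ be the set of their integer combinations with coefficient sum 1. The edgeless labeled hypergraph of type $\mu$ is denoted by $\langle\mu\rangle$.

We associate with $M$ a valid system $\widehat M$ with right-hand side $\alpha$. Its nodes are the nodes of $M$, the labels, and a node $\bar v$ of weight $\alpha-a_v$ for each $v\in V(M)$. Its independent sets are those of $M$, the singletons, and the pairs
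$$\{v,\bar v\},\quad\{\bar v,\ell(v)\}\qquad(v\in V(M)).$$
Thus each node of $M$ forms a critical pair with its label. We write $M\sim M'$ for $\widehat M\sim\widehat{M'}$.

*Remark 4.3.* (i) A valid system $F$ with all weights below $\alpha$ becomes a labeled hypergraph when each node is given its own label. Then $F\sim\widehat F$, since $\bar v$ is a probe on $\{v\}$ and $\ell(v)$ can then be added as a probe on $\{\bar v\}$.

(ii) If $\ell(u)=\ell(v)$ and $u$ can replace $v$ at $e$ in $M$, where $|e|\ge2$, then $M\sim M+e$. This is Lemma 4.2 for the chain $v,\ell(v),u$.

We shall show that a node $v$ can be deleted from $M$ under each of the following conditions.

* **(A)** The node $v$ lies in no root of $M$.
* **(B)** $M=M_0\vee M_1$, $v\in V(M_1)$, and $\mathcal R(M_1)\subseteq\mathcal R(M_0)$.
* **(C)** $M=M_0\vee M_1$, $v\in V(M_1)$, and $\mathcal R(M_1)\subseteq\operatorname{aff}\mathcal R(M_0)$.

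Let $U(v)$ be the set of nodes of $M-v$ that are not adjacent to $v$. Call $v$ *simple* if $U(v)+v$ is independent.

**Lemma 4.4.** *Fix one of the conditions (A), (B), (C). If $M\sim M-v$ for all pairs $(M,v)$ that satisfy it and have $v$ simple, then $M\sim M-v$ for all pairs that satisfy it.*

*Proof.* We use induction on $|U(v)|$. If $v$ is not simple, take a circuit $C\subseteq U(v)+v$ and put $Q=C\setminus\{v\}$. Then $|Q|\ge2$ and $Q+v$ is dependent. Choose $q\in Q$ and let $e=Q-q+v$.

Form $M'$ by adding a twin $v'$ of $v$ with the same label, together with the edge $\{v',q\}$. In cases (B) and (C), place $v'$ in $M_1$. Every root containing $v'$ has the type of a root containing $v$. So both $(M',v')$ and $(M'+e,v')$ satisfy the condition, and in both $U(v')=U(v)-q$. By induction,
$$M'\sim M,\qquad M'+e\sim M+e.$$
An independent set containing $e$ avoids $q$, so $v'$ can replace $v$ at $e$. By Remark 4.3(ii), $M'\sim M'+e$. Hence $M\sim M+e$.

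If $|e|>2$, repeat this argument in $M+e$ with $Q-q$ in place of $Q$. Eventually the added edge is a pair, so $U(v)$ shrinks and $v$ can be deleted by induction. All added edges contain $v$, so the result is $M-v$.

No edge larger than an existing circuit is created. The sum $|V(M)|+|U(v)|$ does not increase in the recursion, so the simple case is used only on hypergraphs with at most $2|V(M)|$ nodes. □

**Lemma 4.5.** *Under (A) or (B), $M\sim M-v$. In particular, if $\mathcal R(M_1)\subseteq\mathcal R(M_0)$, then $M_0\vee M_1\sim M_0$.*

*Proof.* By Lemma 4.4 we may assume that $v$ is simple. Write $U=U(v)$.

Assume (A), so that $a(U+v)<\alpha$. Add to $\widehat M$ a probe $z$ on $U$. Then $a_z>a_v$, and $z$ can replace $v$ at $\{v,q\}$ for every $q\in U$. Add all these edges by P3, and remove $z$. Now $v$ is a probe on $\{\bar v\}$ and can be removed. After that, $\bar v$ is a probe on $\{\ell(v)\}$ and can be removed too. This settles (A) for all nodes, simple or not.

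Assume (B). By (A) we may suppose that $U+v$ is a root. Write $U=\{q_1,\dots,q_k\}$, where $k\ge1$ because $a_v<\alpha$. Choose a root $\{p_1,\dots,p_k,p\}$ of $M_0$ with $\ell(p_i)=\ell(q_i)$ and $\ell(p)=\ell(v)$.

Add nodes $c_1,\dots,c_k$ with $\ell(c_i)=\ell(q_i)$. Make $c_i$ adjacent to all other nodes except the $p_j,q_j,c_j$ with $j\ne i$. Each set $\{p_i,q_i,c_i\}$ is a triangle, so an independent set containing some $c_i$ weighs at most $a(U)<\alpha$. By (A), the enlarged hypergraph is equivalent to $M$.

We now change $U(v)$ one node at a time. First replace each $q_i$ by $c_i$, and then each $c_i$ by $p_i$. All the successive sets are independent. Consider a step from $T$ to $T-x+x'$, and let $M^*$ be the current hypergraph with the edge $\{v,x'\}$ deleted. The nodes $x,x'$ are adjacent and have the same label. The maximal independent sets of $M^*$ containing $v$ are $T+v$ and $T-x+x'+v$. Hence $x$ can replace $x'$ at $\{v,x'\}$, and $x'$ can replace $x$ at $\{v,x\}$. Remark 4.3(ii) gives
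$$M^*+\{v,x'\}\sim M^*\sim M^*+\{v,x\},$$
which is the required step.

At the end $U(v)=\{p_1,\dots,p_k\}$, so $p$ can replace $v$ at $\{v,p_1\}$. Add this edge. Then $v$ lies in no root. Using (A), delete $v$ and then the nodes $c_i$.

The last assertion follows by deleting the nodes of $M_1$ one by one. □

### 4.3. Adding a label and adding a root

**Lemma 4.6.** *Let $\mu\in\mathbb Z_+^W$ satisfy $0<a(\mu)<\alpha$, and let $g$ be a new label of weight $\alpha-a(\mu)$. Then $M$, with label set $W$, is equivalent to $M\vee\langle\mu+g\rangle$, with label set $W\cup\{g\}$.*

*Proof.* By (A), $M\sim M\vee\langle\mu\rangle$. In the associated system, add a probe $w$ on the node set of $\langle\mu\rangle$, a probe $\bar w$ on $\{w\}$, and a probe $g$ on $\{\bar w\}$. □

**Lemma 4.7.** *Let $\pi,\kappa,\xi,\eta\in\mathbb Z_+^W$ satisfy $\pi+\xi,\ \kappa+\xi,\ \kappa+\eta\in\mathcal R(M)$. There is a labeled graph $N$ with $M\sim M\vee N$ and $\pi+\eta\in\mathcal R(M\vee N)$. It depends only on the four vectors and has at most $\|\pi+\kappa+\xi+\eta\|_1$ nodes.*

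*Proof.* We have $a(\pi)=a(\kappa)$ and $a(\xi)=a(\eta)$. If one of the vectors is zero, then $\pi+\eta\in\mathcal R(M)$ already, and we take $N$ empty.

Otherwise let $P,Q,X,Y$ be edgeless graphs of types $\pi,\kappa,\xi,\eta$. Let $N$ be the disjoint union of $P\vee Q$ and $X\vee Y$. Choose $p\in P$, $x\in X$, $y\in Y$, and put $e=\{p,y\}$. The roots of $N+e$ are $P+X$, $Q+X$, and $Q+Y$. By Lemma 4.5, $M\sim M\vee(N+e)$.

It remains to remove $e$. Perform the following moves in the systems associated with both $M\vee N$ and $M\vee(N+e)$.

1. Add a probe $z$ on $Q+X-x$. Its weight is $a_x$.
2. Delete the edges $\{z,p'\}$, $p'\in P$. These are inverses of P3: the node $x$ can replace $z$ at $\{z,p'\}$, and the set $Q+X-x$ shows that $x,z$ form a critical pair.
3. Apply P2 with $u=z$ and each $v\in X-x$. Now $z$ has weight $a(X)=a(Y)$, and its nonneighbors are the nodes of $P+Q$.
4. Apply the inverse of P2 with $u=z$ and each $v\in Y-y$. Now $z$ has weight $a_y$, and its nonneighbors are the nodes of $P+Q+Y-y$.

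Steps 3 and 4 are permitted because the node $v$ concerned has no neighbor among the nonneighbors of $z$.

In the system without $e$, every independent set containing $e$ lies in $P+Y$. So $z$ can replace $y$ at $e$. The set $Q+Y-y$ shows that $y,z$ form a critical pair in the system with $e$. Hence P3 connects the two systems. □

## 5. Proof of the classification and applications

### 5.1. Exchanging nodes of the same class

The main step is to show that the critical pair in P3 can be replaced by an arbitrary integer combination of roots.

For a valid system $F$, let $D(F)$ be obtained by adding two universal nodes and applying P4 to the edge between them. Then $D(F)\sim F$. The right-hand side of $D(F)$ is $2\alpha$, and all its weights are at most $\alpha$. Each new node is either adjacent to all old nodes or lies in no circuit with any of them. If $S$ is a root of $F$, then $S+s$ is a root of $D(F)$, where $s$ is as in P4.

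**Theorem 5.1.** *Let $F$ be valid, and suppose that $u$ can replace $v$ at $e$, where $|e|\ge2$. If $u-v\in L(F+e)$, then $F\sim F+e$.*

*Proof.* Let $n=|V|$. A maximal linearly independent set of differences of roots generates a sublattice of $L(F+e)$ of index at most $n^{n/2}$. Adding a difference outside the current sublattice at least halves the index. So $O(n\log n)$ differences generate $L(F+e)$. A solvable system of linear Diophantine equations has an integer solution of polynomial encoding length [15, Chapter 5]. Therefore
$$u-v=\sum_{i=1}^k c_id_i,\qquad 0\le c_i<2^b,\tag{1}$$
where the $c_i$ are integers, each $d_i$ is a difference of two roots of $F+e$, and $k,b$ are polynomially bounded in $n$.

Put $K=kb+nb(k+1)+n+2$, and let $m$ be least with $2^m>K(n+3)2^b$. Let $M=D^m(F)$, labeled as in Remark 4.3(i), with right-hand side $\alpha^*=2^m\alpha$. Then $D^m(F+e)=M+e$, so it suffices to prove $M\sim M+e$.

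We repeatedly join the same graphs to $M$ and to $M+e$, using Lemmas 4.5–4.7, and keep the name $M$. As $\mathcal R(M+e)\subseteq\mathcal R(M)$, it is enough to check the hypotheses for $M+e$. Call a vector *realized* if it is a difference of two members of $\mathcal R(M+e)$. Negatives of realized vectors are realized, and realized vectors remain realized after a join.

*Sums.* Write $w=w^+-w^-$ for the positive and negative parts of a vector. Let $w,w'$ be nonzero realized vectors with $a(w^-+w'^-)<\alpha^*$. Lemma 4.6 adds a root of type $g+w^-+w'^-$, with a new label $g$. Since $w$ is realized, there is $\kappa\ge0$ such that $\kappa+w^-$ and $\kappa+w^+$ are types of roots. Lemma 4.7 therefore adds the type $g+w^++w'^-$. A second application adds $g+w^++w'^+$. Thus $w+w'$ becomes realized.

*Binary labels.* For $p\in V$, let $p^0$ be the label of $p$. For $j=0,\dots,b-2$, apply Lemma 4.6 to $2p^j$ and then to the label just created. This gives a label $p^{j+1}$ of weight $2^{j+1}a_p$ and realizes
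$$\delta_p^j=p^{j+1}-2p^j.$$

*Realizing (1).* For $d\in\mathbb Z^V$ write $d^j=\sum_p d(p)\,p^j$. Each $d_i^0$ is realized, since all roots of $F+e$ are completed to roots of $D^m(F+e)$ by one and the same set. Using
$$d_i^{j+1}=2d_i^j+\sum_p d_i(p)\,\delta_p^j,\tag{2}$$
we realize all $d_i^j$ with $j<b$.

Let $c_i=\sum_j c_{ij}2^j$ be the binary expansions, and put $w=\sum_{i,j}c_{ij}d_i^j-(u^0-v^0)$. The entries of $w$ have absolute value at most $k+1$. By (1), $\sum_j2^jw(p^j)=0$ for each $p$. Hence the numbers
$$t_{pj}=-2^{-j-1}\sum_{h\le j}2^hw(p^h)\qquad(0\le j\le b-2)$$
are integers of absolute value at most $k+1$, and $w=\sum_{p,j}t_{pj}\delta_p^j$. So we can realize
$$u^0-v^0=\sum_{i,j}c_{ij}d_i^j-\sum_{p,j}t_{pj}\delta_p^j.\tag{3}$$

Each of (2) and (3) is a sum of at most $K$ vectors of $\ell_1$-norm at most $n+3$, supported on labels of weight at most $2^b\alpha$. By the choice of $m$, the weight condition for sums holds at every partial sum. There are polynomially many additions, and every root has polynomially many nodes. So only polynomially many nodes are added.

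*Adding the edge.* There is now $\rho\ge0$ with $\rho+u^0,\ \rho+v^0\in\mathcal R(M+e)$. By Lemma 4.5, join the disjoint union of $\langle\rho\rangle$ and an edge $\{u',v'\}$ whose ends are labeled $u^0,v^0$. In $\widehat M$ the nodes
$$v,\ v^0,\ v',\ u',\ u^0,\ u$$
are pairwise adjacent, and consecutive ones form critical pairs of $\widehat M+e$. Every independent set containing $e$ lies in $D^m(F)$, where $u$ can still replace $v$ at $e$. Lemma 4.2 completes the proof. □

**Corollary 5.2.** *Let $M_1,M_2$ be labeled hypergraphs with the same weighted label set and the same right-hand side. If $\operatorname{aff}\mathcal R(M_1)=\operatorname{aff}\mathcal R(M_2)$, then $M_1\sim M_2$.*

*Proof.* We first show that $M\sim M-v$ under (C). By Lemmas 4.4 and 4.5 we may assume that $U(v)+v$ is a root. Let $F$ be $\widehat M$ with a probe $z$ on $U(v)$. Choose $q\in U(v)$ and put $e=\{v,q\}$. Then $z$ can replace $v$ at $e$.

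In $A(F+e)$, every node of $M$ has the class of its label, and all roots of $M_0$ have class $\sigma=\sigma(F+e)$. So (C) gives $[U(v)+v]=\sigma$. Since $U(v)+z$ is a root, $[z]=[v]$. Add $e$ by Theorem 5.1, remove $z$, and delete $v$ by (A).

Deleting nodes one at a time now gives $M_1\sim M_1\vee M_2\sim M_2$. □

We also need to change the class of the roots.

**Lemma 5.3.** *Let $F$ be a facet with all weights below $\alpha$, let $p$ be a node, and let $c\ge0$ be an integer. Then $F$ is equivalent to a facet $F'$ that extends $F$ and satisfies $\sigma(F')=\sigma(F)+c[p]$. It has $O(\log(c+2))$ additional nodes, and all its weights are below its right-hand side.*

*Proof.* Every node of a facet lies in a root. Add a twin $p'$ of $p$ and apply P4 to $\{p,p'\}$. This adds $[p]$ to the root class. The set $\{p,p'\}$ is now independent and has weight $2a_p<\alpha+a_p$. A probe on it, followed by a probe on that probe, gives a node of class $2[p]$.

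By repetition we add $[p],2[p],\dots,2^{h-1}[p]$ to the root class. We may then add any of these a second time. This covers every $c$ with $2^h-1\le c\le2^{h+1}-2$. □

### 5.2. Proof of Theorem 3.2

Suppose that $\Gamma(F_1)\cong\Gamma(F_2)$. After replacing $F_i$ by $D(F_i)$, we may assume that all weights are below the right-hand sides. Let $V_1,V_2$ be the node sets, each of size at most $n$, and put $N=n^n$. Identify $A(F_1)$ and $A(F_2)$ with one group $A$ by a weight-preserving isomorphism.

*A common root class.* Choose $\sigma^*\in A$ of weight $2N$. By Lemma 2.1, $\sigma^*-\sigma(F_i)$ has weight at least $N$ and is a nonnegative integer combination of the classes of $V_i$. Its coefficients are at most $2N$. By Lemma 5.3, $F_i$ is equivalent to a facet $F_i'$ that extends $F_i$, has root class $\sigma^*$, and has $O(n^2\log n)$ nodes.

Regard $F_i'$ as a labeled hypergraph $M_i$ as in Remark 4.3(i), with disjoint label sets $W_1,W_2$. Let $\lambda$ assign to each label its class in $A$, and extend it linearly. By the definition of $A$,
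$$\operatorname{aff}\mathcal R(M_i)=\{x:\lambda(x)=\sigma^*\},\tag{4}$$
where $x$ ranges over the integer vectors on the labels of $M_i$.

Property (4) survives an application of Lemma 4.6 if we set $\lambda(g)=\sigma^*-\lambda(\mu)$. Indeed, let $\mu_0$ be the type of an old root. The $g$-coordinate of any $x$ can be cleared by subtracting a multiple of $(\mu+g)-\mu_0$, and this does not change $\lambda(x)$.

*A common label set.* We apply Lemma 4.6 repeatedly to $M_i$. First, as in the proof of Theorem 5.1, create labels $p^j$ of class $2^j[p]$ for all $p\in V_i$ and all $j$ with $2^ja_p<2N$. By Lemma 2.1(ii), every element of $A$ with weight in $[N,2N)$ equals $\lambda(\mu)$ for some sum $\mu$ of distinct labels $p^j$.

Let $w\in W_{3-i}$. One of $\sigma^*-\lambda(w)$ and $\lambda(w)$ has weight in $[N,2N)$. In the first case one application of Lemma 4.6 creates a label of class $\lambda(w)$, and in the second case two applications do. Name this label $w$.

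Let $X_i$ be the set of auxiliary labels created for $M_i$, that is, the new labels outside $W_{3-i}$. Each was created from a vector supported on $W_i$ and on earlier members of $X_i$. Since $M_{3-i}$ now has the labels $W_i$, the same steps create $X_i$ in $M_{3-i}$.

Both hypergraphs now have the label set $W_1\cup W_2\cup X_1\cup X_2$, and both satisfy (4) with the same $\lambda$. By Corollary 5.2, $M_1\sim M_2$. Hence $F_1\sim F_2$.

Both $M_i$ have polynomially many nodes and labels, and all constructions preserve $r$-boundedness. By Proposition 3.1, every system in the derivation is a facet. □

### 5.3. Applications: Normal forms

The *join* of two facets is obtained by scaling both inequalities to the least common multiple of their right-hand sides and joining the hypergraphs; compare [4]. Its roots are the roots of the two parts, so it is a facet.

For integers $2\le d_1\mid d_2\mid\dots\mid d_k$, put $d_0=d_k$. Let $J(d_1,\dots,d_k)$ be the inequality
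$$\sum_{i=0}^k\frac{d_0}{d_i}\,x\big(V(C_{2d_i+1})\big)\le d_0$$
on the join of the odd holes $C_{2d_0+1},\dots,C_{2d_k+1}$. For the empty sequence, let $J$ be $x_1\le1$.

**Corollary 5.4.** *Every facet is equivalent to exactly one $J(d_1,\dots,d_k)$. The $d_i$ are the invariant factors of its group.*

*Proof.* Let $G_0,\dots,G_k$ be facets with trivial groups and right-hand sides $d_0,\dots,d_k$, and let $G$ be their join. By Lemma 2.1(i), the weight identifies $A(G_i)/\langle\sigma(G_i)\rangle$ with $\mathbb Z/d_i$. Hence $A(G)/\langle\sigma(G)\rangle=\bigoplus_{i=0}^k\mathbb Z/d_i$, and $\Gamma(G)$ is isomorphic to the kernel of
$$(g_0,\dots,g_k)\mapsto\sum_{i=0}^k\frac{d_0}{d_i}\,g_i\pmod{d_0}.$$
In this kernel $g_1,\dots,g_k$ are arbitrary and determine $g_0$. So $\Gamma(G)\cong\bigoplus_{i=1}^k\mathbb Z/d_i$.

An odd hole has trivial group, because adjacent nodes form critical pairs. The inequality $x_1\le1$ also has trivial group. Now apply Theorem 3.2 and the structure theorem for finite abelian groups. □

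**Corollary 5.5.** *A system is a facet if and only if it can be built from copies of $x_1\le1$ by moves and joins. An $r$-bounded facet with $n$ nodes can be built using only $r$-bounded facets with polynomially many nodes in $n$.*

*Proof.* Moves and joins produce only facets. Conversely, let the group of a facet have invariant factors $d_1,\dots,d_k$. If $k=0$, apply Theorem 3.2. Otherwise put $d_0=d_k$. Starting from $C_5$, Lemma 5.3 gives a facet $G_i$ of a graph with trivial group, right-hand side $d_i$, and $O(\log d_i)$ nodes.

The join of $G_0,\dots,G_k$ has the required group by the preceding proof. It has $O(n\log n)$ nodes, since $d_1\cdots d_k\le n^{n/2}$. Apply Theorem 3.2. □

**Corollary 5.6.** *Every facet is equivalent to a rank facet $x(V)\le3$ of the stable set polytope of a graph.*

*Proof.* Let $\Gamma$ be a finite abelian group. We construct the complement $K$ of the required graph. Take a node $b_g$ for each $g\in\Gamma$. For every ordered triple $(g_0,g_1,g_2)$ with sum zero, take a sequence $y_0,\dots,y_{14}$ in which $y_0=b_{g_0}$, $y_7=b_{g_1}$, $y_{14}=b_{g_2}$, and all other nodes are new. Join $y_i$ and $y_j$ in $K$ when $0<|i-j|\le2$.

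The nodes $b_g$ are pairwise nonadjacent in $K$. Their neighbors in a sequence have indices in $\{1,2\}$, $\{5,6,8,9\}$, or $\{12,13\}$, and no edge joins two of these groups. So the maximal cliques of $K$ are exactly the consecutive triples. Let $F$ be the valid system $x(V)\le3$ on the complement of $K$.

In $A(F)$ we have $[y_i]=[y_{i+3}]$. Hence $\Gamma(F)$ is generated by the elements $f_g=[b_g]-[b_0]$. They satisfy $f_{g_0}+f_{g_1}+f_{g_2}=0$ whenever $g_0+g_1+g_2=0$. Thus $g\mapsto f_g$ is a homomorphism from $\Gamma$ onto $\Gamma(F)$. The assignment $y_i\mapsto g_{i\bmod3}$ sends every root to zero and induces an inverse. So $F$ is a facet with group $\Gamma$, and Theorem 3.2 applies. □

*Remark 5.7.* The group also limits sequential lifting, the method of [6, section 3]. Suppose that a facet $F'$ is obtained from a facet $F$ by lifting one variable $x_z$ from the value 0 or 1. Then $L(F)\subseteq L(F')$. The induced map $A(F)\to A(F')$ is onto, because $x_z$ takes both values on the roots of $F'$. Both groups have rank one, so the kernel is finite and $\Gamma(F')$ is a quotient of $\Gamma(F)$. Circuit, clique, and odd hole inequalities have trivial groups. Therefore sequential lifting of these inequalities stays within one of the infinitely many equivalence classes.

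## 6. Conclusion

We have shown that four reversible procedures connect two facets with full support exactly when their groups are isomorphic. Together with the join, they generate all such facets from a single inequality, both for independence systems and within stable set polytopes.

The number of nodes in these constructions is polynomial, but we have given no such bound on the number of steps. A polynomial bound on the number of steps in Corollary 5.5 for graphs would give a linear description of the stable set polytope that is recognizable in NP. By the theorem of Karp and Papadimitriou [9], this would imply NP = coNP. It would be interesting to know which facets have short derivations.

Another question is whether a similar classification holds when every intermediate inequality must belong to the same special family, such as the knapsack polytopes or the three induced subgraph polytopes studied in [6].

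## References

[1] F. Barahona and A. R. Mahjoub, *Compositions of graphs and polyhedra II: Stable sets*, SIAM J. Discrete Math., 7 (1994), pp. 359–371.

[2] L. Butz, P. L. Hammer, and D. Haussmann, *Reduction methods for the vertex packing problem*, in Proceedings of the 7th Conference on Probability Theory (Brasov, 1982), VNU Science Press, Utrecht, 1985, pp. 73–79.

[3] L. Cánovas, M. Landete, and A. Marín, *Facet obtaining procedures for set packing problems*, SIAM J. Discrete Math., 16 (2003), pp. 127–155.

[4] V. Chvátal, *On certain polytopes associated with graphs*, J. Combin. Theory Ser. B, 18 (1975), pp. 138–154.

[5] R. C. Corrêa, D. Delle Donne, I. Koch, and J. Marenco, *General cut-generating procedures for the stable set polytope*, arXiv:1512.08757, 2015.

[6] P. Fouilhoux, M. Labbé, A. R. Mahjoub, and H. Yaman, *Generating facets for the independence system polytope*, SIAM J. Discrete Math., 23 (2009), doi:10.1137/070695988.

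[7] G. Hajós, *Über eine Konstruktion nicht n-färbbarer Graphen*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe, 10 (1961), pp. 116–117.

[8] A. Hertz and D. de Werra, *A magnetic procedure for the stability number*, Graphs Combin., 25 (2009), pp. 707–716.

[9] R. M. Karp and C. H. Papadimitriou, *On linear characterizations of combinatorial optimization problems*, SIAM J. Comput., 11 (1982), pp. 620–632.

[10] B. Lévêque and D. de Werra, *Graph transformations preserving the stability number*, Discrete Appl. Math., 160 (2012), pp. 2752–2759.

[11] L. Lipták and L. Lovász, *Facets with fixed defect of the stable set polytope*, Math. Program., 88 (2000), pp. 33–44.

[12] G. L. Nemhauser and L. E. Trotter, *Properties of vertex packing and independence system polyhedra*, Math. Programming, 6 (1974), pp. 48–61.

[13] M. W. Padberg, *On the facial structure of set packing polyhedra*, Math. Programming, 5 (1973), pp. 199–215.

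[14] B. Peleg, *An inductive method for constructing minimal balanced collections of finite sets*, Naval Res. Logist. Quart., 12 (1965), pp. 155–162.

[15] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[16] L. A. Wolsey, *Further facet generating procedures for vertex packing polytopes*, Math. Programming, 11 (1976), pp. 158–163.
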